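# BOUNDS ON MARGIN DISTRIBUTIONS BY COUNTING PAIRS OF HALF-SAMPLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Let $F_f$ and $F_{n,f}$ be the true and the empirical distribution functions of a function $f$ from a class $\mathcal F$. Koltchinskii (2003) showed that, under a condition on the random $L_2(P_n)$-entropy of $\mathcal F$, each of them bounds the other uniformly in $f$, up to a dilation and a factor close to 1 and an error term determined by the entropy. We give an elementary proof of this theorem and of the accompanying ratio limit theorems. It uses no concentration inequality for suprema, no chaining and no localization. The main step is a count of pairs of halves of a double sample, and the only exponential inequality needed is Hoeffding's bound for a sum of random signs. The hypotheses are slightly weaker than the original ones and the bounds are slightly stronger.

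RÉSUMÉ. – Nous donnons une démonstration élémentaire des bornes de Koltchinskii (2003) sur les distributions des marges et des théorèmes limites associés. Elle repose sur un comptage de couples de moitiés d'un échantillon double et sur l'inégalité de Hoeffding pour une somme de signes aléatoires.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random points of a measurable space $(S,\mathcal A)$ with law $P$, and write $P_n$ for the empirical measure of the first $n$ of them. For $f$ in a class $\mathcal F$ of measurable real functions on $S$, put

$$F_f(y):=P\{f\le y\},\qquad F_{n,f}(y):=P_n\{f\le y\}.$$

As usual, all events below are assumed to be measurable, which is the case if $\mathcal F$ is countable.

Suppose that the $L_2(P_n)$-entropy of $\mathcal F$ at each scale $u$ is at most $D_n^2u^{-\alpha}$, where $\alpha\in(0,2)$ and the $D_n\ge0$ are random variables with bounded means. Set $\gamma=2\alpha/(2+\alpha)$ and $\varepsilon_{n,\gamma}(\delta):=n^{-1}(\sqrt n/\delta)^\gamma$. In this case, the main theorem of Koltchinskii [9, Theorem 3] says the following. For $\sigma\in(0,1]$ and $t\ge2\log n$, outside an event of probability at most $A(\sigma)e^{-\theta t}$,

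$$F_f\Big(\frac{\delta}{c(\sigma)}\Big)<c(\sigma)\Big[F_{n,f}(\delta)\vee\frac1\sigma\varepsilon_{n,\gamma}(\delta)\Big],\qquad f\in\mathcal F,\quad 0<\delta\le n^{1/2}t^{-1/\gamma}, \tag{1.1}$$

and the same holds with $F_f$ and $F_{n,f}$ interchanged. Here $c(\sigma)\downarrow1$ as $\sigma\downarrow0$. In classification, such inequalities refine the margin bounds of Bartlett [3], Schapire et al. [14] and Koltchinskii and Panchenko [10]. Our purpose is to prove this theorem, for general entropy bounds, by elementary means.

The proof in [9] constructs a decreasing sequence of subclasses of $\mathcal F$. At each stage it smooths the indicators and applies Talagrand's concentration inequality and Dudley's entropy bound. The shortest derivation known to us is that of Giné and Koltchinskii [6, Section 6]. It rests on their theory of ratio type empirical processes, which uses Talagrand's inequality, slicing and entropy bounds for expected suprema.

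Several of our ingredients are classical. The ghost sample and the random swaps are due to Vapnik and Chervonenkis [15]; for their use in relative deviation bounds see Anthony and Shawe-Taylor [1] and, recently, Portier [13]. Thresholding the centres of a cover midway between two levels comes from Bartlett [3], who used $L_\infty$-covers; see also Cortes, Mohri and Suresh [5]. Comparing square roots by means of one $L_2(P_n)$-cover is Le Cam's square root trick (see Giné and Zinn [7] and Pollard [12, Chapter II]).

These arguments take a union bound over a cover, conditionally on the sample. Their conclusions therefore involve the largest covering number, its mean, or the probability that it is large. This does not give (1.1), because only the first moment of $D_n$ is controlled, while the exceptional probability must be exponentially small. The usual way to pass from typical behavior to exponential bounds is a concentration inequality, as in [2,4,9,11].

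We replace that step by a counting argument. Consider the ways of dividing a double sample into two halves so that one half has a small cover and some $f$ is distributed very differently on the two halves. We show that *any two* such divisions conflict: one of them cuts very unevenly a set from a short list determined by the other. For two independent random divisions, a conflict has exponentially small probability, say at most $p$. Hence the proportion $x$ of such divisions satisfies $x^2\le px$, and so $x\le p$. A cover of the whole double sample is never needed. We have not found this argument in the literature.

## 2. Main results

Let $N_n(u)$ be the least number of $L_2(P_n)$-balls of radius $u$ that cover $\mathcal F$, and let $H_n(u):=\log N_n(u)$. Denote by $\Psi$ the set of nondecreasing functions $\psi$ on $(0,\infty)$ for which

$$\bar\psi(x):=\psi(x)/x$$

is a decreasing bijection of $(0,\infty)$ onto itself. This set contains the strictly concave functions admitted in [9]. The entropy condition of that paper is

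$$\int_0^xH_n^{1/2}(u)\,du\le D_n\psi(x),\qquad x>0\quad\text{a.s.}, \tag{2.1}$$

where $\psi\in\Psi$ and $D_n=D_n(X_1,\dots,X_n)\ge0$ is integrable. For the limit theorems only, we assume (2.1) for every $n$ and also

$$\sup_n\mathbb ED_n<\infty,\qquad \bar\psi(x)^2\ge\kappa\log(1/x)\ \text{ for some }\kappa>2\text{ and all small }x. \tag{2.2}$$

The following quantities are those of [9]. The function

$$\delta_n^\psi(\varepsilon):=\bar\psi^{-1}(\sqrt{n\varepsilon})/\sqrt\varepsilon$$

is a decreasing bijection of $(0,\infty)$. Its inverse is denoted by $\varepsilon_n^\psi(\delta)$. Thus

$$\varepsilon\ge\varepsilon_n^\psi(\delta)\iff\bar\psi^{-1}(\sqrt{n\varepsilon})\le\delta\sqrt\varepsilon\iff\psi(\delta\sqrt\varepsilon)\le\varepsilon\delta\sqrt n, \tag{2.3}$$

and likewise with all three inequalities reversed. The *$\psi$-bound* and the *$\psi$-margin* of a distribution function $G$ are

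$$\varepsilon_n^\psi[G]:=\inf\{\varepsilon>0:G(\delta_n^\psi(\varepsilon))\le\varepsilon\},\qquad \delta_n^\psi[G]:=\sup\{\delta>0:G(\delta)\le\varepsilon_n^\psi(\delta)\}.$$

They satisfy $0<\varepsilon_n^\psi[G]\le1$ and $\delta_n^\psi[G]=\delta_n^\psi(\varepsilon_n^\psi[G])$.

To treat upper and lower bounds together, let $\Pi_n$ be the set of all ordered pairs $(F_f,F_{n,f})$ and $(F_{n,f},F_f)$ with $f\in\mathcal F$.

Each theorem below is deduced from the next one. We begin with the ratio limit theorems [9, Theorem 2 and Corollary 1].

THEOREM 1. – *Assume* (2.1) *and* (2.2). *There is a constant $C$ such that, almost surely, for all large $n$ and all $f\in\mathcal F$,*

$$C^{-1}\le\frac{\varepsilon_n^\psi[F_{n,f}]}{\varepsilon_n^\psi[F_f]}\le C. \tag{2.4}$$

*If $\phi\in\Psi$ and $\phi(x)/\psi(x)\to\infty$ as $x\to0$, then*

$$\sup_{f\in\mathcal F}\bigg|\frac{\varepsilon_n^\phi[F_{n,f}]}{\varepsilon_n^\phi[F_f]}-1\bigg|\to0\quad\text{a.s.} \tag{2.5}$$

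COROLLARY 1. – *If, in addition, $\psi$ is submultiplicative, then* (2.4) *holds for the $\psi$-margins, with another constant. If $\phi$ is submultiplicative and $\phi(1)=1$, then* (2.5) *holds for the $\phi$-margins.*

THEOREM 2. – *Assume* (2.1) *and* (2.2). *There is $c>1$ such that, almost surely, for all large $n$,*

$$F(\delta/c)\le c\,[G(\delta)\vee\varepsilon_n^\psi(\delta)],\qquad (F,G)\in\Pi_n,\quad\delta>0. \tag{2.6}$$

*If $\psi$ is replaced in* (2.6) *by a function $\phi$ as in Theorem* 1, *then, almost surely, this holds for every $c>1$ and all large $n$.*

Since $G(\delta)\ge\varepsilon_n^\psi(\delta)$ for $\delta\ge\delta_n^\psi[G]$, this contains [9, Theorem 4]. The uniform tail condition on $\mathcal F$ that is assumed in the limit theorems of [9] turns out to follow from the other hypotheses.

We now state the main theorem.

THEOREM 3. – *Assume* (2.1). *Let $L\ge1+\mathbb ED_n$ and $c(\sigma):=1+(51L)^2\sigma^{1/3}$. For every $t>\log n$, with probability at least $1-7e^{-t}$, the inequalities*

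$$F_f\Big(\frac\delta{c(\sigma)}\Big)<c(\sigma)\Big[F_{n,f}(\delta)\vee\frac1\sigma\varepsilon_n^\psi(\delta)\Big], \tag{2.7}$$

$$F_{n,f}\Big(\frac\delta{c(\sigma)}\Big)<c(\sigma)\Big[F_f(\delta)\vee\frac1\sigma\varepsilon_n^\psi(\delta)\Big] \tag{2.8}$$

*hold for all $f\in\mathcal F$, all $0<\delta\le\delta_n^\psi(t/n)$ and all $\sigma\in(0,1]$.*

*Remark.* – Taking $L=1+\sup_n\mathbb ED_n$ gives [9, Theorem 3] with $\theta=1$ and $A(\sigma)=7$, without the hypothesis $\psi(x)\ge x\sqrt{\log(e/x)}$. The proof in [9] gives $A(\sigma)$ of order $\sigma^{-2}$ and $c(\sigma)=1+O(\sigma^{1/5})$.

The dilation and the factor can also be chosen separately.

THEOREM 4. – *Assume* (2.1) *and let $L\ge1+\mathbb ED_n$. Let $\lambda,\nu>0$ satisfy $\lambda\le1/2$ and $\lambda+2\nu\le1$. For every $t>\log n$, with probability at least $1-7e^{-t}$,*

$$G(\delta)\le\varepsilon\quad\Longrightarrow\quad F\big((1-\sigma^\nu/2)\delta\big)<\big(1+(51L)^2\sigma^\lambda\big)\varepsilon$$

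*for all $(F,G)\in\Pi_n$ and all $\delta,\varepsilon>0$, $\sigma\in(0,1]$ with $\varepsilon\sigma\ge\varepsilon_n^\psi(\delta)\vee(t/n)$.*

The choice $t=n\varepsilon\sigma$ yields [9, Theorem 5], which is stated under the stronger restriction $\lambda+4\nu\le1$.

Everything rests on the next inequality. It involves only a median of the covering number at one scale.

THEOREM 5. – *Let $u>0$ and $N\ge1$ satisfy $\mathbb P\{N_n(u)\le N\}\ge1/2$. For every $s>0$, with probability at least $1-48nNe^{-s^2/2}$,*

$$\sqrt{F(a)}\le\sqrt{G(b)+\Big(\frac{4u}{b-a}\Big)^2}+\frac{4s+2}{\sqrt n} \tag{2.9}$$

*for all $(F,G)\in\Pi_n$ and all real $a<b$.*

## 3. Proofs of the main results

The proof of the main theorem consists of the last three proofs of this section, which can be read on their own. The first three are shortened forms of deductions made in [9].

*Proof of Theorem* 1. – Suppose that (2.6) holds, and let $(F,G)\in\Pi_n$. Take $\varepsilon>\varepsilon_n^\psi[G]$ and $\delta=\delta_n^\psi(\varepsilon)$, so that $G(\delta)\le\varepsilon$. Since $\delta_n^\psi(c^2\varepsilon)\le\delta/c$, we have

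$$F\big(\delta_n^\psi(c^2\varepsilon)\big)\le F(\delta/c)\le c\varepsilon\le c^2\varepsilon.$$

Therefore

$$\varepsilon_n^\psi[F]\le c^2\varepsilon_n^\psi[G]. \tag{3.1}$$

As $\Pi_n$ is symmetric, (2.4) follows. The same argument with $\phi$ and $c\downarrow1$ gives (2.5). □

*Proof of Corollary* 1. – If $\psi$ is submultiplicative, so are $\bar\psi$ and $\bar\psi^{-1}$. By (3.1),

$$\delta_n^\psi[G]\le\delta_n^\psi\big(c^{-2}\varepsilon_n^\psi[F]\big)\le c\,\bar\psi^{-1}(1/c)\,\delta_n^\psi[F].$$

The same holds for $\phi$, and $c\,\bar\phi^{-1}(1/c)\to1$ as $c\downarrow1$ when $\phi(1)=1$. □

*Proof of Theorem* 2. – Put $L=1+\sup_n\mathbb ED_n$, $t_n=\beta\log n$ with $1<\beta<\kappa/2$, and $\Delta_n=\delta_n^\psi(t_n/n)$. By (2.2), for large $n$,

$$\Delta_n\ge n^{1/2-\beta/\kappa}\,t_n^{-1/2}\to\infty.$$

By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 3 holds with $t=t_n$ for all large $n$. We work on this event.

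First let $\delta\le\Delta_n$. Taking $\sigma=1$ gives (2.6) with $c=c(1)$. For the assertion about $\phi$, fix $c>1$ and choose $\sigma$ with $c(\sigma)\le c$. Write $\varepsilon=\varepsilon_n^\psi(\delta)\ge t_n/n$. Then $\delta\sqrt\varepsilon\le\bar\psi^{-1}(\sqrt{t_n})\to0$. So for large $n$, uniformly in $\delta\le\Delta_n$,

$$\phi\big(\delta\sqrt{\varepsilon/\sigma}\big)\ge\phi(\delta\sqrt\varepsilon)\ge\sigma^{-1}\psi(\delta\sqrt\varepsilon)=(\varepsilon/\sigma)\,\delta\sqrt n.$$

By (2.3), $\varepsilon_n^\psi(\delta)/\sigma\le\varepsilon_n^\phi(\delta)$, and (2.7), (2.8) give the assertion.

For $\delta>\Delta_n$ it suffices to show that $G(\Delta_n)\to1$ uniformly over $(F,G)\in\Pi_n$, since then eventually $cG(\delta)\ge1$. Choose $R$ with $2L\bar\psi(R)<\sqrt{\log2}$. By (2.1) and Markov's inequality, $\mathbb P\{N_n(R)=1\}\ge1/2$ for every $n$. The law of large numbers then gives $P(f-g)^2\le4R^2$ for all $f,g\in\mathcal F$. Fixing $g$, we obtain

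$$\sup_{f\in\mathcal F}\big(1-F_f(y)\big)\le P\{g>y/2\}+16R^2/y^2\to0\qquad\text{as }y\to\infty.$$

This settles the case $G=F_f$. Together with (2.7) at $\delta=\Delta_n$, it also gives $\liminf_n\inf_fF_{n,f}(\Delta_n)\ge1/c(\sigma)$. Now let $\sigma\downarrow0$. □

*Proof of Theorem* 3. – The condition $\delta\le\delta_n^\psi(t/n)$ means that $\varepsilon_n^\psi(\delta)\ge t/n$. Apply Theorem 4 with $\lambda=\nu=1/3$ and $\varepsilon=G(\delta)\vee\sigma^{-1}\varepsilon_n^\psi(\delta)$, and note that $1/c(\sigma)\le1-\sigma^{1/3}/2$. □

*Proof of Theorem* 4. – We may assume $t\ge1$, since otherwise $7e^{-t}>1$. As $H_n$ is nonincreasing, (2.1) gives

$$H_n^{1/2}(u)\le D_n\bar\psi(u). \tag{3.2}$$

By Markov's inequality, $D_n\le2(L-1)$ with probability at least $1/2$. So, for each integer $k\ge t$, Theorem 5 applies with

$$u=\bar\psi^{-1}(\sqrt k),\qquad N=e^{4(L-1)^2k},\qquad s=L\sqrt{8k}.$$

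Here $Ne^{-s^2/2}\le e^{-4k}$ and $n\le e^k$. The exceptional events thus have total probability at most $48\sum_{k\ge t}e^{-3k}\le7e^{-t}$.

Suppose that none of them occurs. Given $\delta,\varepsilon,\sigma$ as in the statement, take $k=\lceil n\varepsilon\sigma\rceil$, so that $t\le k\le2n\varepsilon\sigma$. Then $u\le\delta\sqrt{\varepsilon\sigma}$ by (2.3), and $4s+2\le18L\sqrt{n\varepsilon\sigma}$. If $G(\delta)\le\varepsilon$, then (2.9) with $a=(1-\sigma^\nu/2)\delta$ and $b=\delta$ gives

$$\sqrt{F(a)/\varepsilon}\le\sqrt{1+64\sigma^{1-2\nu}}+18L\sqrt\sigma\le1+50L\sigma^\lambda.$$

The square of the right side is less than $1+(51L)^2\sigma^\lambda$. □

*Proof of Theorem* 5. – A *half* is a set $I\subset\{1,\dots,2n\}$ that contains exactly one of $i$ and $n+i$ for each $i\le n$. Its complement $I^c$ is also a half. Let $\mu$ be the uniform distribution on the $2^n$ halves. Call $I$ *regular* if there are at most $N$ functions, called its centres, such that every $f\in\mathcal F$ satisfies

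$$\sum_{i\in I}\big(f(X_i)-h(X_i)\big)^2\le nu^2$$

for some centre $h$. Write

$$I_f(y):=\{i\in I:f(X_i)\le y\},\qquad m=m(a,b):=\frac{4nu^2}{(b-a)^2}.$$

Say that a half $J$ *splits* a set $T$ if

$$\big|\,|T\cap J|-|T\setminus J|\,\big|\le s\sqrt{|T|}.$$

The halves $J$ and $J^c$ split the same sets, and the empty set is always split. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, if $J$ splits $T$ then

$$\sqrt{2|T\cap J|}\ \text{ and }\ \sqrt{2|T\setminus J|}\ \text{ are both within }s\text{ of }\sqrt{|T|}. \tag{3.3}$$

We shall also use that adding the same nonnegative number under two square roots does not increase the distance between them.

If $T$ is contained in a half and $J$ has law $\mu$, then $|T\cap J|-|T\setminus J|$ is a sum of $|T|$ independent symmetric signs. Hoeffding's inequality [8] for such a sum states that

$$\mu\{J:J\text{ does not split }T\}\le q:=2e^{-s^2/2}. \tag{3.4}$$

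*Step* 1: *counting pairs.* Fix $X_1,\dots,X_{2n}$. Let $E$ be the set of halves $I$ such that $I$ or $I^c$ is regular and, for some $f\in\mathcal F$ and $a<b$,

$$\sqrt{|I_f(a)|}>\sqrt{|(I^c)_f(b)|+4m}+4s. \tag{3.5}$$

We show that

$$\mu(E)\le(nN+2)q. \tag{3.6}$$

For each $I\in E$, choose $f,a,b$ satisfying (3.5), and put $U_I=I_f(a)$ and $V_I=(I^c)_f(b)$. For each $J\in E$, choose a regular half $J'\in\{J,J^c\}$ and its centres. Let $\mathcal W_J$ be the family of nonempty sets $J'_h(y)$, where $h$ is a centre and $y\in\mathbb R$. It has at most $nN$ members.

*Claim. For any $I,J\in E$, either $J$ fails to split one of $U_I,V_I$, or $I$ fails to split a member of $\mathcal W_J$.*

Suppose not. Let $f,a,b,U,V$ be the objects chosen for $I$. Let $h$ be a centre of $J'$ that approximates $f$, and put $W=J'_h((a+b)/2)$. At most $m$ indices $i\in J'$ satisfy $|f(X_i)-h(X_i)|>(b-a)/2$. At every other index of $J'$,

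$$f(X_i)\le a\ \Longrightarrow\ h(X_i)\le\frac{a+b}2\ \Longrightarrow\ f(X_i)\le b.$$

Consequently

$$|U\cap J'|\le|W\cap I|+m,\qquad |W\setminus I|\le|V\cap J'|+m.$$

Now $J'$ splits $U$, $I$ splits $W$, and $J'$ splits $V$. Applying (3.3) to these three sets in turn,

$$\begin{aligned}
\sqrt{|U|}&\le\sqrt{2|U\cap J'|}+s\le\sqrt{2|W\cap I|+2m}+s\\
&\le\sqrt{2|W\setminus I|+2m}+3s\le\sqrt{2|V\cap J'|+4m}+3s\\
&\le\sqrt{|V|+4m}+4s.
\end{aligned}$$

This contradicts (3.5) and proves the claim.

By (3.4), for fixed $I\in E$ the first alternative holds for a set of $J$ of measure at most $2q$. For fixed $J\in E$ the second holds for a set of $I$ of measure at most $nNq$. The two alternatives cover $E\times E$, so

$$\mu(E)^2\le2q\,\mu(E)+nNq\,\mu(E),$$

which gives (3.6).

*Step* 2: *the ghost sample.* Exchanging $X_i$ with $X_{n+i}$ does not change the law of the sample. Hence $\mathbb P\{I\in E\}$ is the same for all halves $I$, and

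$$\mathbb P\{I\in E\}=\mathbb E\mu(E)\le6nNe^{-s^2/2}.$$

Take $I=\{1,\dots,n\}$. Fix $X_1,\dots,X_n$ for which (2.9) fails. Then, for some $f$ and $a<b$, either

$$\sqrt{|I_f(a)|}>\sqrt{nF_f(b)+4m}+4s+2\qquad\text{or}\qquad\sqrt{nF_f(a)}>\sqrt{|I_f(b)|+4m}+4s+2.$$

Put $y=b$ in the first case and $y=a$ in the second. As a function of $X_{n+1},\dots,X_{2n}$, the count $\xi=|(I^c)_f(y)|$ is binomial with mean $nF_f(y)$, and its variance does not exceed its mean. By Chebyshev's inequality, with probability at least $3/4$ we have $|\xi-nF_f(y)|\le2\sqrt{nF_f(y)}$, and hence

$$\big|\sqrt\xi-\sqrt{nF_f(y)}\big|\le2.$$

Also, $I^c$ is regular with probability at least $1/2$. So both events occur with probability at least $1/4$. When they do, $I\in E$ in the first case and $I^c\in E$ in the second. By Fubini's theorem,

$$\tfrac14\,\mathbb P\{(2.9)\text{ fails}\}\le\mathbb P\{I\in E\}+\mathbb P\{I^c\in E\}\le12nNe^{-s^2/2}.\qquad\square$$

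*Remark.* – If $a$ and $b$ are fixed in advance, each centre contributes only one set to $\mathcal W_J$, and the factor $n$ disappears from the probability bound in Theorem 5. Thus, for fixed $\delta$ and $\sigma$, Theorem 4 holds for every $t>0$.

## 4. Applications to learning problems and examples

In binary classification one applies the results to the functions $(x,y)\mapsto yf(x)$ on $S\times\{-1,1\}$. The generalization error of $f$ is then $F_f(0)$, which never exceeds $\varepsilon_n^\phi[F_f]$. So Theorem 1 recovers the bound of [9]

$$F_f(0)\le(1+o(1))\,\varepsilon_n^\phi[F_{n,f}]\qquad\text{uniformly in }f\in\mathcal F,\ \text{a.s.}$$

Next we return to the example of the introduction:

$$H_n(u)\le D_n^2u^{-\alpha},\quad u>0\ \text{ a.s.},\qquad\alpha\in(0,2),\qquad\sup_n\mathbb ED_n<\infty.$$

Conditions (2.1) and (2.2) hold with $\psi(x)=x^{1-\alpha/2}$ and with $D_n/(1-\alpha/2)$ in place of $D_n$. Here $\varepsilon_n^\psi=\varepsilon_{n,\gamma_0}$, where $\gamma_0=2\alpha/(2+\alpha)$, so Theorem 3 gives (1.1).

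For $\gamma\in(\gamma_0,1]$ we have $\varepsilon_{n,\gamma}=\varepsilon_n^\phi$ with $\phi(x)=x^{1-\gamma/(2-\gamma)}$. Corollary 1 shows that the ratio of the empirical and true $\gamma$-margins,

$$\frac{\sup\{\delta>0:F_{n,f}(\delta)\le\varepsilon_{n,\gamma}(\delta)\}}{\sup\{\delta>0:F_f(\delta)\le\varepsilon_{n,\gamma}(\delta)\}},$$

almost surely tends to 1 uniformly in $f$. For $\gamma=\gamma_0$ it eventually stays between two positive constants.

Finally, the introduction of [9] states (1.1) for all $\gamma\in[\gamma_0,1]$ and all $t>0$. This form follows as well. Fix $\sigma$, write $c=c(\sigma)$, and put

$$A(\sigma):=7\sum_{j\ge0}\exp\{1-c^{j\gamma}\}<\infty.$$

We may assume $t\ge1$, since otherwise $A(\sigma)e^{-t}>1$. Let $\delta_j=c^{-j}n^{1/2}t^{-1/\gamma}$ for $j\ge0$. Then $\delta_j\le\sqrt n$, so

$$\varepsilon_{n,\gamma}(\delta_j)=tc^{j\gamma}/n\ge\varepsilon_{n,\gamma_0}(\delta_j).$$

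By the remark at the end of Section 3, we may apply Theorem 4 at each $\delta_j$, with $\lambda=\nu=1/3$ and with $tc^{j\gamma}$ in place of $t$. The exceptional probabilities add up to at most $A(\sigma)e^{-t}$. Outside these events, for $(F,G)\in\Pi_n$ and $\delta_j\le\delta\le c\delta_j$,

$$F(\delta/c^2)\le F(\delta_j/c)<c\Big[G(\delta_j)\vee\frac1\sigma\varepsilon_{n,\gamma}(\delta_j)\Big]\le c^2\Big[G(\delta)\vee\frac1\sigma\varepsilon_{n,\gamma}(\delta)\Big].$$

This is (1.1), in both directions, with $c(\sigma)^2$ in place of $c(\sigma)$.
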